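# MATCHING UNDER METRIC PRIVACY WITH AN UNKNOWN PRIVATE SUBSPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider matching $n$ private points to $n$ public points in Euclidean space from one round of locally $\varepsilon$-metric-private reports. Known guarantees improve when the public points have low dimension. We determine how much can be gained when the *private* points lie in an affine subspace of dimension $k$ that no participant knows. For $k\ge2$, ambient dimension at least $n$, and mechanisms with a public random seed, the optimal worst-case excess cost is $n\min\{k^{5/6},\sqrt n\}/\varepsilon$, up to a factor $O(\log^5 n)$. The upper bound holds for every public point set and does not require knowing $k$. The lower bound loses no logarithms and holds for all one-round mechanisms, with or without a seed, when the public points form a sufficiently large simplex. Without a seed, we obtain the upper bound $O(nk\log^4 n/\varepsilon)$.

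## 1 INTRODUCTION

A platform that assigns people to public sites by distance needs information about their locations or features. Under local metric privacy, each person randomizes this information so that nearby inputs are hard to tell apart (Chatzikokolakis et al., 2013). The platform then pays an excess cost over the best assignment.

Anonymous (2027) bounds this excess by $O(n\sqrt{m\log(2n)}/\varepsilon)$, where $m\le n$ is essentially the affine dimension of the public points. For public points in general position in high dimension, this is about $n^{3/2}/\varepsilon$. Hu et al. (2026) prove the lower bound $\Omega(n\min\{d,\log n\}/\varepsilon)$ in $\mathbb R^d$, attain it with a trusted server, and leave the high-dimensional local rate open.

One example in Anonymous (2027, Appendix D.1) suggests a different source of improvement. If the private points occupy two locations in equal numbers, noisy distance vectors have excess $O(n/\varepsilon)$ for arbitrary public points. Nobody needs to know the two locations. We ask how far this extends, assuming only that the private points lie in some affine subspace of dimension $k$.

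A public subspace would reduce the problem to dimension $k+1$ and give excess about $n\sqrt k/\varepsilon$. An unknown subspace is harder to use. Each individual sees one point of it and must report before anything has been learned from the others.

Two facts determine the answer. First, the server can recover the relevant distances by regressing high-dimensional reports on short sketches taken in shared random directions. Discarding weak directions costs $k\lambda$ per individual, where $\lambda$ is a threshold, and estimating the remaining directions costs $\sqrt k/\lambda^2$. These balance at $k^{5/6}$. Second, no choice of reports avoids this balance, even if the reports are nonlinear and the server has unlimited computing power.

We make two contributions.

- We give a one-round mechanism with a public seed whose expected excess is $O(n\min\{k^{5/6},\sqrt n\}\log^5(2n)/\varepsilon)$. It applies to all public points and all private points of affine dimension at most $k$, and it is not given $k$. A version without a seed has excess $O(nk\log^4(2n)/\varepsilon)$.
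- For $k\ge2$ and $d\ge n$, we construct instances on which every one-round mechanism has excess $\Omega(n\min\{k^{5/6},\sqrt n\}/\varepsilon)$. In particular, private dimension $n^{3/5}$ already makes the bound of Anonymous (2027) tight up to a factor $O(\sqrt{\log n})$.

Appendix E discusses related work and the origins of the tools we use.

## 2 PROBLEM SETUP AND PRELIMINARIES

**Matching and privacy.** The public points are $Q=(q_i)_{i=1}^n$ and the private points are $R=(r_j)_{j=1}^n$, all in $\mathbb R^d$, with $n\ge2$. Put

$$C_{ij}=\|q_i-r_j\|,\qquad u(\sigma)=\sum_iC_{i,\sigma(i)},\qquad \mathrm{OPT}=\min_{\sigma\in S_n}u(\sigma).$$

We write $\dim R$ for the dimension of the affine hull of $R$.

A *one-round mechanism* may first publish a random seed $\omega$, drawn independently of $R$. Given $\omega$, the individuals independently send reports $K_{j,Q,\omega}(r_j)$. For every value of the seed, all $x,x'\in\mathbb R^d$, and every event $E$, we require

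$$\Pr[K_{j,Q,\omega}(x)\in E]\le e^{\varepsilon\|x-x'\|}\Pr[K_{j,Q,\omega}(x')\in E].\tag{1}$$

The server computes $\widehat\sigma$ from $Q$, the seed, and the reports. Seeds and reports take values in standard Borel spaces, and the kernels are jointly measurable. With a constant seed, this is the model of Anonymous (2027). The dimension assumption is used only for utility, and privacy holds for all inputs.

**Notation.** The symbol $\lesssim$ hides absolute constants, and $h=\lceil\log_2n\rceil+1$. Coordinate $i$ of a vector $x$ is $x(i)$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the operator, Frobenius, and nuclear norms. The *matching norm* $\|E\|_{\rm mat}$ is the largest sum of absolute values of entries in distinct rows and columns. It is computed by maximum-weight matching. Since signed partial permutation matrices have operator norm at most one, $\|E\|_{\rm mat}\le\|E\|_*$.

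**Noise calibration.** We release linear statistics with Laplace noise in a singular basis.

**Proposition 1 (Linear release).** *Let $F$ be a public matrix, $O$ an orthogonal matrix of its left singular vectors, and $\xi$ a vector of independent standard Laplace variables. Then $Fx+(\|F\|_F/\varepsilon')O\xi$ satisfies (1) at rate $\varepsilon'$.*

Indeed, the singular value decomposition and Cauchy–Schwarz give $\|O^\top F(x-x')\|_1\le\|F\|_F\|x-x'\|$.

## 3 SKETCH-BASED PRIVATE MATCHING

The cost matrix need not have low rank when $\dim R$ is small. We first express it through a matrix that does.

### 3.1 Hub Representation

The correction of Anonymous (2027) reconstructs costs from one private distance and from inner products with directions between public points. There can be order $n^2$ such directions. With $h$ private distances, $O(nh)$ directions suffice. The following is a form of the distance oracle of Thorup & Zwick (2005).

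**Lemma 2 (Hubs).** *For every $Q$, one can assign a hub $p(a,i)\in[n]$ to each $a,i\in[n]$ so that:*

1. *each $a$ has at most $h$ distinct hubs $p(a,i)$;*
2. *the number $N$ of distinct pairs $(i,p(a,i))$ is at most $2nh$;*
3. *$\|q_a-q_{p(a,i)}\|\le2h\|q_a-q_i\|$.*

For each of these $N$ pairs, let $u_{ip}=(q_i-q_p)/\|q_i-q_p\|$, with $u_{ip}=0$ if $q_i=q_p$. Let $U$ have these vectors as rows, and set $M=U[r_1\ \cdots\ r_n]$. If $\dim R\le k$, then $\operatorname{rank}M\le k+1$. Moreover,

$$C_{ij}^2=\|r_j-q_p\|^2+\|q_i-q_p\|^2-2\|q_i-q_p\|\big(M_{(i,p),j}-\langle u_{ip},q_p\rangle\big).\tag{2}$$

Each individual selects a nearby public anchor and reports distances to its hubs. It remains to estimate $M$ in the matching norm.

### 3.2 Sketched Hub Representation

Fix sufficiently large absolute constants $c_1,\dots,c_4$, in this order. Let $\mathcal T$ be the set of powers of two in $[c_1h,n^{3/5}]$, and put

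$$\nu=\frac{c_2nh^2}{\varepsilon},\qquad\lambda_t=c_3t^{-1/6},\qquad B_t=c_4\nu h\,t^{5/6}.$$

For each $t\in\mathcal T$, the seed contains a $t\times N$ matrix $\Omega_t$ with independent $N(0,1/t)$ entries. The server collects a noisy copy $Y$ of $M$ and three independent noisy copies $Z_0,Z_1,Z_2$ of $\Omega_tM$. It forms

$$\widehat M_t=YZ_1^\top\big(Z_0Z_1^\top+\nu^2\lambda_t^2I\big)^{-1}Z_2,\tag{3}$$

taking $\widehat M_t=0$ if the inverse does not exist. This is a regularized regression of $Y$ on $Z_0$, with $Z_1$ as an instrument, evaluated at $Z_2$. We add a final index $t_{\max}=2n^{3/5}$ with $\widehat M_{t_{\max}}=Y$.

**Algorithm 1** Matching with a sketched hub representation

**Require:** Public points $Q$, private points $R$, privacy rate $\varepsilon>0$

1. Publish the hubs, $U$, and the matrices $\Omega_t$.
2. Each individual $j$ independently sends one message containing:
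   - an anchor $a_j$, drawn with probability proportional to $\exp(-\varepsilon\|r_j-q_a\|/6)$;
   - $T_{jp}=\|r_j-q_p\|+\eta_{jp}$ for each hub $p$ of $a_j$, with Laplace noise of scale $3h/\varepsilon$;
   - one linear release of $Ur_j$ and three of each $\Omega_tUr_j$, each at rate $\varepsilon/(12h)$.
3. Set $\widehat M=\widehat M_t$ for the least index $t$ such that $\|\widehat M_t-\widehat M_{t'}\|_{\rm mat}\le2B_{t'}$ for all indices $t'>t$.
4. In (2), take $p=p(a_j,i)$ and substitute $T_{jp}$ and $\widehat M$. Let $\widehat C_{ij}$ be the square root of the positive part.
5. **Return** a minimum-cost assignment for $\widehat C$.

**Theorem 3 (Sketched hub representation).** *For every $Q\in(\mathbb R^d)^n$ and $\varepsilon>0$, Algorithm 1 satisfies (1). For every $k\ge1$ and every $R$ with $\dim R\le k$,*

$$\mathbb E[u(\widehat\sigma)]-\mathrm{OPT}\lesssim\frac{n\min\{k^{5/6},\sqrt n\}\log^5(2n)}{\varepsilon},$$

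*where the expectation includes the public seed. There is also a one-round mechanism without a seed, again not given $k$, whose expected excess is $O(nk\log^4(2n)/\varepsilon)$.*

Appendix A proves Lemma 2 and Theorem 3. The private points may be unbounded, and no condition is imposed on their spectrum.

## 4 A HIDDEN SUBSPACE FORCES THE EXPONENT 5/6

The next theorem shows that the exponent is a property of the problem.

**Theorem 4 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $d\ge n\ge2$, $k\ge2$, and $\varepsilon>0$. Let $q_i=\Lambda e_i$, where $\Lambda$ is sufficiently large in terms of $n,k,\varepsilon$. Every one-round mechanism satisfying (1), even one that uses a seed and knows $k$, has an input $R$ with $\dim R\le k$ such that*

$$\mathbb E[u(\widehat\sigma)]-\mathrm{OPT}\ge\frac{c\,n\min\{k^{5/6},\sqrt n\}}{\varepsilon}.$$

For comparison, suppose the subspace $V$ is public. Replacing $q_i$ by its projection onto $V$, together with its distance to $V$, gives an equivalent instance in $\mathbb R^{k+1}$. Theorem 5 of Anonymous (2027) then applies. For $2\le k\le n^{3/5}$ and $d\ge n$, we obtain the following worst-case rates, in units of $n/\varepsilon$ and up to logarithmic factors.

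| Private points | One-round excess |
|---|---|
| In a public subspace of dimension $k$ | at most $k^{1/2}$ |
| In an unknown subspace, with a seed | $k^{5/6}$ |
| In an unknown subspace, without a seed | between $k^{5/6}$ and $\min\{k,\sqrt n\}$ |
| Unrestricted | $\sqrt n$ |

Theorem 4 is proved in Appendices B–D. We describe its two parts for $\varepsilon=1$.

**Removing dependence on location.** For large $\Lambda$, assigning $r$ to $q_i$ costs almost exactly $\Lambda-r(i)$. A common translation of the private points does not affect this linear problem. One further private direction splits the assignment into pairs and gives each pair its own translation. Averaging over translations reduces arbitrary mechanisms to ones whose noise looks the same at every input.

**Hiding the preferred partner.** Individual $j$ must now be assigned to one of two candidates $i_j,i_j'$. Take independent $n\times s$ standard Gaussian matrices $A,F,G$, independent $\xi_j,\zeta_j\sim N(0,I_s)$, and independent uniform indices $\iota_j\in[s]$. Set

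$$x_j=\lambda Ab_j+F\zeta_j+Ge_{\iota_j},\qquad b_j=\frac{A^\top e_{i_j}+\xi_j}{\sqrt2}.\tag{4}$$

The first term makes $i_j$ better than $i_j'$ by order $\lambda s$. The second masks reports that concentrate on a few directions. The third smooths nonlinear reports. We show that the server's advantage in identifying $i_j$ is

$$O\big(\sqrt s\,\lambda^3+\lambda+\lambda s/\sqrt n\big).$$

For $s\le n^{3/5}$, taking $\lambda$ to be a small multiple of $s^{-1/6}$ hides a gain of order $s^{5/6}$ in every pair.

## 5 DISCUSSION

Private geometry can reduce matching error even though no individual can observe it. With a public seed, private dimension $k$ has the same worst-case effect as public dimension $k^{5/3}$ has in the bound of Anonymous (2027), up to logarithms. The benefit ends at $k=n^{3/5}$.

We do not determine the rate without a seed, the exact logarithmic factors, or the joint dependence on $k$ and a public dimension much smaller than $n$. The upper bound assumes exact affine dimension. The lower bound uses widely separated private points, and its compactness argument gives no explicit value of $\Lambda$.

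## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. It reports no experiments. The appendices contain the proofs, which use standard Gaussian inequalities from Boucheron et al. (2013) and Vershynin (2018).

## REFERENCES

Anonymous. Matching under metric privacy. Submission to ICLR, 2027.

E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. In *ISIT*, 2019.

L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. In *Privacy Enhancing Technologies*, 2013.

S. Chen, S. Jiang, Z. Ma, G. P. Nolan, and B. Zhu. One-way matching of datasets with low rank signals. arXiv:2204.13858, 2022.

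K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 84, 2022.

W. A. Fuller. *Measurement Error Models*. Wiley, 1987.

H. B. Hu, D. Nguyen, and M. A. Rahimian. Matching under metric privacy. arXiv:2611.31208, 2026.

J. Imola, R. Pagh, and L. Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.

L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1991.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

C. Pugh and M. Shub. Ergodic elements of ergodic actions. *Compositio Mathematica*, 23, 1971.

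A. Sealfon. Shortest paths and distances with differential privacy. In *PODS*, 2016.

V. Singhal and T. Steinke. Privately learning subspaces. arXiv:2106.00001, 2021.

Z. Tang, W. Chen, and K. Xu. Match made with matrix completion: Efficient learning under matching interference. arXiv:2601.06982, 2026.

M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52, 2005.

J. Upadhyay. The price of differential privacy for low-rank factorization. arXiv:1604.01429, 2016.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*, 2017.

## A PROOF OF THE SKETCHED-REPRESENTATION BOUND

### A.1 Hubs and matching error

*Proof of Lemma 2.* We follow Thorup & Zwick (2005). Start with $A_0=[n]$. Obtain each of $A_1,\dots,A_{h-1}$ by keeping the elements of its predecessor independently with probability $1/2$, and set $A_h=\varnothing$. Define

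$$\mathcal B(i)=\bigcup_{l<h}\Big\{p\in A_l:\|q_i-q_p\|<\min_{p'\in A_{l+1}}\|q_i-q_{p'}\|\Big\},$$

where an empty minimum is infinite. For $l<h-1$, the $v$-th closest element of $A_l$ is included with probability at most $2^{-v}$. Also $\mathbb E|A_{h-1}|\le1$. Thus $\mathbb E|\mathcal B(i)|\le h$, and $\sum_i|\mathcal B(i)|\le2nh$ with probability at least $1/2$. Fix such an outcome.

Given $a$, let $p_l$ be a closest element of $A_l$ to $q_a$. Let $p(a,i)$ be the first $p_l$ in $\mathcal B(i)$. It exists because $\mathcal B(i)$ contains the last nonempty level. If $p_l\notin\mathcal B(i)$, some element of $A_{l+1}$ is at least as close to $q_i$ as $q_{p_l}$ is. Hence

$$\|q_a-q_{p_{l+1}}\|\le\|q_a-q_{p_l}\|+2\|q_a-q_i\|.$$

Since $q_{p_0}=q_a$, all three properties follow. □

**Lemma 5 (Matching stability).** *For any estimate $\widehat M$, steps 4 and 5 of Algorithm 1 give*

$$\mathbb E[u(\widehat\sigma)]-\mathrm{OPT}\lesssim h\,\mathbb E\|\widehat M-M\|_{\rm mat}+nh^3/\varepsilon.$$

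*Proof.* Let $g_j=\|r_j-q_{a_j}\|-\min_i\|r_j-q_i\|$. Then $\Pr[g_j>v]\le ne^{-\varepsilon v/6}$, so $\mathbb Eg_j\lesssim h/\varepsilon$.

Fix $i,j$ and let $p=p(a_j,i)$. Since $\|q_{a_j}-q_i\|\le2C_{ij}+g_j$, both $\|r_j-q_p\|$ and $\|q_i-q_p\|$ are $O(h(C_{ij}+g_j))$. Put $w=|\eta_{jp}|+|(\widehat M-M)_{(i,p),j}|$. By (2),

$$|\widehat C_{ij}^2-C_{ij}^2|\lesssim h(C_{ij}+g_j)w+w^2.$$

If $|\widehat C_{ij}-C_{ij}|>\max\{g_j,w\}$, divide by $\widehat C_{ij}+C_{ij}$, which is then at least each of $C_{ij}$, $g_j$, and $w$. In either case,

$$|\widehat C_{ij}-C_{ij}|\lesssim hw+g_j.$$

Along a permutation, the entries $((i,p),j)$ lie in distinct rows and columns. The error in the cost of every permutation is therefore at most a constant times

$$h\|\widehat M-M\|_{\rm mat}+h\sum_{j,p}|\eta_{jp}|+\sum_jg_j.$$

The excess is at most twice the largest such error. Take expectations. □

### A.2 Estimating the low-rank matrix

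Let $t_*$ be the least power of two that is at least $c_1(k+h)$. Write each standard Laplace variable in the linear releases as $\sqrt{2w}\,g$, where $w$ is standard exponential and $g$ is an independent standard Gaussian. Except with probability $O(n^{-4})$, the following hold:

- every $w$ is $O(h)$;
- $\|\Omega_tU\|_F\le2\|U\|_F\le2\sqrt N$ for all $t\in\mathcal T$;
- $\|\Omega_tv\|\ge\|v\|/2$ for all $v$ in the column space of $M$ and all $t\in\mathcal T$ with $t\ge t_*$.

The second statement follows from a chi-squared tail bound applied to each left singular vector of $U$. The third is the usual bound on the least singular value of a $t\times(k+1)$ Gaussian matrix.

Condition on a seed and on exponential variables with these properties. The noise matrices are then independent and centered Gaussian. By the choice of $c_2$, each has covariance at most $(\nu^2/n)I$ when viewed as a vector.

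**Lemma 6 (Denoising).** *Under this conditioning, let $t=t_{\max}$, or let $t\in\mathcal T$ with $t\ge t_*$. Then $\|\widehat M_t-M\|_{\rm mat}\le B_t$, except with probability $O(n^{-5})$.*

*Proof.* Rescale so that $\nu=1$, and write $Y=M+E$. Every probabilistic bound below fails with probability $O(n^{-5})$. All entries of $E$ are $O(\sqrt{h/n})$, which settles $t=t_{\max}$.

Otherwise put $X=\Omega_tM$, $Z_l=X+E_l$, and $\lambda=\lambda_t$. The third property above gives $M=VX$ for a matrix with $\|V\|\le2$. Let $\Pi$ project onto the row space of $X$. The standard net bound for Gaussian matrices gives

$$\|E_1\|\lesssim1,\qquad\max\{\|E_0\Pi\|,\|E_1\Pi\|,\|E_0E_1^\top\|\}\le\delta,\qquad\delta=O(\sqrt{t/n}).$$

For the last product, condition on $E_1$ and restrict $E_0$ to the row space of $E_1$. Since $t\le n^{3/5}$, we have $\sqrt{t/n}\le t^{-1/3}$. The choice of $c_3$ therefore ensures $\delta\le\min\{\lambda,\lambda^2\}/6$.

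**The regression matrix.** Set

$$D=(XX^\top+\lambda^2I)^{1/2},\qquad H=Z_0Z_1^\top+\lambda^2I,\qquad W=Z_1^\top H^{-1}.$$

We have $\|D^{-1}\|\le1/\lambda$ and $\|D^{-1}X\|\le1$. Expanding $H$ gives

$$\|D^{-1}HD^{-1}-I\|\le2\delta/\lambda+\delta/\lambda^2\le1/2.$$

Thus $H$ is invertible, $\|DH^{-1}\|\le2/\lambda$, and $\|DH^{-1}X\|\le2$. Also $I-XW=(E_0Z_1^\top+\lambda^2I)H^{-1}$, and

$$\|Z_1^\top D^{-1}\|\lesssim1/\lambda,\qquad\|(E_0Z_1^\top+\lambda^2I)D^{-1}\|\le\delta+\delta/\lambda+\lambda\le2\lambda.$$

Combining these estimates yields

$$\|W\|\lesssim\lambda^{-2},\qquad\|WX\|\lesssim\lambda^{-1},\qquad\|XW\|\le5,\qquad\|(I-XW)X\|\le4\lambda.$$

All four matrices have rank at most $t$.

**The error.** By (3),

$$\widehat M_t-M=-V(I-XW)X+VXWE_2+EWX+EWE_2.$$

The first term has nuclear norm at most $8t\lambda$. For the others, condition on $W$, which is independent of $E$ and $E_2$.

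Each entry of the second term is at most $O(\sqrt{h/n})$ times the norm of the corresponding row of $VXW$. A matching uses at most $n$ distinct rows. Cauchy–Schwarz therefore bounds its matching norm by $O(\sqrt h\|VXW\|_F)=O(\sqrt{ht})$. The same argument with columns bounds the third term by $O(\sqrt{ht}/\lambda)$.

An entry of the fourth term is $x^\top Wy$ for independent centered Gaussian vectors with covariance at most $I/n$. We have $\|Wy\|\lesssim\sqrt{h/n}\|W\|_F$, and then $|x^\top Wy|\lesssim h\|W\|_F/n$. The matching norm of this term is thus $O(h\sqrt t/\lambda^2)$.

The total is $O(t\lambda+h\sqrt t/\lambda^2)=O(ht^{5/6})$. □

### A.3 Proof of Theorem 3

**Privacy.** The anchor is an exponential mechanism of rate $\varepsilon/3$. Given the anchor, the at most $h$ distances have total rate at most $\varepsilon/3$. There are at most $4h$ linear releases, with total rate at most $\varepsilon/3$. These bounds hold for every seed, and the rates add.

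**Utility.** Put $t_\circ=t_*$ if $t_*\in\mathcal T$, and $t_\circ=t_{\max}$ otherwise. Then $t_\circ\lesssim\min\{kh,n^{3/5}\}$. Except with probability $O(n^{-4})$, the bound in Lemma 6 holds at every index $t\ge t_\circ$. In that case $t_\circ$ passes the test in step 3, so the selected index is at most $t_\circ$ and

$$\|\widehat M-M\|_{\rm mat}\le3B_{t_\circ}\lesssim nh^4\min\{k^{5/6},\sqrt n\}/\varepsilon.$$

On every outcome, step 3 ensures $\|\widehat M-M\|_{\rm mat}\le2B_{t_{\max}}+\sqrt n\|Y-M\|_F$. The right side has second moment $O(\nu^2h^2n^2)$. By Cauchy–Schwarz, the exceptional event contributes $O(\nu)$ to the expectation. Lemma 5 gives the first bound.

**Without a seed.** Omit the sketches and fix the hubs as a function of $Q$. Except with probability $O(n^{-4})$, the net bound gives $\|Y-M\|\le\tau$, where $\tau$ is a suitable constant times $\nu\sqrt h$. Obtain $\widehat M$ by deleting the singular values of $Y$ that are at most $\tau$. On this event, $\operatorname{rank}\widehat M\le k+1$ and $\|\widehat M-M\|\le2\tau$. Hence $\|\widehat M-M\|_*\le4(k+1)\tau$. We always have $\|\widehat M-Y\|_{\rm mat}\le n\tau$, so the exceptional event is handled as before. Lemma 5 completes the proof. □

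## B REDUCTION TO STATIONARY CHANNELS

By rescaling and restricting the inputs, assume from now on that $\varepsilon=1$ and $d=n$. Put $n'=\lfloor n/2\rfloor$.

### B.1 Reports as likelihood functions

Let $\mathcal L$ be the space of 1-Lipschitz functions $y:\mathbb R^n\to\mathbb R$ with $y(0)=0$. It is compact and metrizable under locally uniform convergence. A *channel* is a probability measure $P$ on $\mathcal L$ such that $\int e^{y(x)}P(dy)=1$ for all $x$. Its report on input $x$ has law $e^{y(x)}P(dy)$. Under weak convergence, the channels form a compact convex metrizable space $\mathcal K$.

Every kernel $K$ satisfying (1) is equivalent to a channel. To see this, take the log-densities $\log(dK(x)/dK(0))$ at rational $x$. They are almost surely 1-Lipschitz in $x$, so they extend to an element of $\mathcal L$. By continuity, the extension gives the log-density for every $x$. It is therefore a sufficient statistic.

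Define $\theta_vy=y(v+\cdot)-y(v)$. Let $\tau_vP$ be the law of $\theta_vy$ when $y\sim e^{y(v)}P$. This channel is equivalent to running $P$ on $v+x$. The maps $\tau_v$ are affine and form a continuous action of $\mathbb R^n$ on $\mathcal K$. Call $P$ *stationary* if $\tau_vP=P$ for all $v$.

**Lemma 7 (Stationary noise).** *Let $P$ be stationary and $\ell\sim P$. The report on input $x$ can be realized as $\theta_{-x}\ell$. The score $S=\nabla\ell(0)$ exists almost surely, with $\|S\|\le1$ and $\mathbb ES=0$. For bounded measurable $\phi$,*

$$\nabla_x\mathbb E\phi(\theta_{-x}\ell)=\mathbb E[\phi(\theta_{-x}\ell)S].\tag{5}$$

*Proof.* The first statement restates $\tau_xP=P$. By Rademacher's theorem and Fubini, there is a point $x$ at which $P$-almost every function is differentiable. The same holds under $e^{y(x)}P$. Stationarity transfers this property to $0$, and then to every fixed point. Differentiating $\int\phi(y)e^{y(x)}P(dy)$ by dominated convergence gives (5). Taking $\phi=1$ gives $\mathbb ES=0$. □

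In particular, a known vector can be added to or subtracted from the input by translating the report.

### B.2 The pair problem

In the *pair problem*, the server is given $n'$ disjoint unordered pairs $\{i_j,i_j'\}\subset[n]$ and reports on inputs $x_1,\dots,x_{n'}$. It selects $\hat\imath_j$ from pair $j$. Its regret is

$$\sum_{j\le n'}\big(\max\{x_j(i_j),x_j(i_j')\}-x_j(\hat\imath_j)\big).$$

**Proposition 8 (Reduction).** *Suppose that, for arbitrarily large $\Lambda$, some one-round mechanism for $q_i=\Lambda e_i$ has expected excess at most $B$ whenever $\dim R\le k$. Consider any joint distribution of pairs and integrable inputs whose linear span has dimension at most $k-1$. Then there are stationary channels $P_1,\dots,P_{n'}$ and a server with expected pair regret at most $B$.*

*Proof.* **A common translation.** Define the linear regret

$$\operatorname{reg}(\sigma,R)=\max_\pi\sum_ir_{\pi(i)}(i)-\sum_ir_{\sigma(i)}(i).$$

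It is unchanged by a common translation of $R$. For $\|r\|\le\Lambda/2$,

$$0\le\|\Lambda e_i-r\|-(\Lambda-r(i))\le\|r\|^2/\Lambda.\tag{6}$$

For a boundedly supported prior $\Pi$ on $R$, the least expected linear regret with channels $\mathbf P\in\mathcal K^n$ is

$$\mathcal R_\Pi(\mathbf P)=\int\min_\sigma\mathbb E_\Pi\Big[\operatorname{reg}(\sigma,R)\prod_je^{y_j(r_j)}\Big]\prod_jP_j(dy_j).$$

The integrand is continuous, so $\mathcal R_\Pi$ is continuous and affine in each channel.

Let $\mathbf P^\Lambda$ be the channels of the assumed mechanism, which are random through its seed. Let $\mu$ be independent and uniform in the ball of radius $\Lambda^{1/3}$. By compactness, the law of $\tau_\mu\mathbf P^\Lambda$ has a subsequential limit $\mathfrak m$ as $\Lambda\to\infty$. For fixed $v$, the total variation distance between $\mu$ and $\mu+v$ tends to zero. Hence $\mathfrak m$ is invariant under applying $\tau_v$ to all channels together.

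Apply the utility guarantee to $R+\mu$. The error in (6) tends to zero, so

$$\int\mathcal R_\Pi\,d\mathfrak m\le B\tag{7}$$

for every boundedly supported prior with $\dim R\le k$. The measure $\mathfrak m$ does not depend on $\Pi$.

**Separate translations.** Fix the pairs and, for now, a boundedly supported prior on $x_1,\dots,x_{n'}$. Draw $w\in\mathbb R^n$ with independent coordinates, uniform in $[2j,2j+1]$ on pair $j$. Independently draw each $t_j$ uniformly from $[2jT,(2j+1)T]$. Form group $j$ from the private points

$$r_j=x_j+t_jw,\qquad r_{n'+j}=t_jw.$$

If $n$ is odd, treat the remaining candidate and individual as a singleton group with index $n'+1$ and private point $t_{n'+1}w$. These points span at most $k$ dimensions.

An assignment that does not send each group to its own pair has two individuals whose groups and assigned pairs are oppositely ordered. Exchanging them gains at least $T-4\max_j\|x_j\|$. For large $T$, this exceeds every possible pair regret. For an assignment that respects the groups, the linear regret is at least the pair regret. Thus any assignment can be converted to a choice in the pair problem without increasing regret.

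For fixed $w$ and $(t_j)$, reports from individuals $j>n'$ carry no information about the inputs. Let $\mathcal R'$ denote the least expected pair regret, which is also continuous and affine in each channel. Apply (7) for fixed $w$ and $(t_j)$, and average over the independent $t_j$. This gives

$$\mathbb E_{w,\,\mathbf P\sim\mathfrak m}\,\mathcal R'(P_1^{T},\dots,P_{n'}^{T})\le B,\qquad P_j^{T}=\frac1T\int_{2jT}^{(2j+1)T}\tau_{tw}P_j\,dt.\tag{8}$$

**The limit.** Let $\mathcal I$ be the invariant $\sigma$-field of the action on $(\mathcal K^n,\mathfrak m)$, and put $P_j^*=\mathbb E[P_j\mid\mathcal I]$. Since $\tau_v$ is affine and continuous, $\tau_vP_j^*=P_j^*$ almost surely for all rational $v$, and hence for all $v$.

Fix a continuous $f$ on $\mathcal L$. Let $\varrho$ be the spectral measure of the function $\int f\,dP_j$ for the unitary action of $\mathbb R^n$ on $L^2(\mathfrak m)$. The spectral theorem gives

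$$\Big\|\int f\,dP_j^T-\int f\,dP_j^*\Big\|_{L^2(\mathfrak m)}^2=\int_{v\ne0}\operatorname{sinc}^2\!\big(T\langle v,w\rangle/2\big)\,\varrho(dv).$$

Because $w$ has a density, the expectation of the right side over $w$ tends to zero. Thus $P_j^T\to P_j^*$ in probability, and (8) yields $\mathbb E\mathcal R'(\mathbf P^*)\le B$.

The law of $\mathbf P^*$ depends on neither the pairs nor the prior. The bound extends to integrable priors by truncation, since pair regret is at most $2\sum_j\|x_j\|$. Average over the random pairs and fix a suitable realization of $\mathbf P^*$. □

## C INFORMATION ABOUT ONE DIRECTION

We write $\mathsf I$ for mutual information. Throughout this appendix, $\lambda>0$ is smaller than a suitable absolute constant.

### C.1 One report

Let $P$ be stationary and $g\sim N(0,I_n)$. Define

$$\bar p_y(x)=\mathbb E_ge^{y(x+g)},\qquad\bar P(dy)=\bar p_y(0)P(dy),\qquad\bar S(y)=\nabla\log\bar p_y(0).$$

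Thus $\bar P$ is the law of $y=\theta_{-g}\ell$. In this realization, $\bar S=\mathbb E[S\mid y]$, so $\|\bar S\|\le1$. Gaussian concentration for the 1-Lipschitz function $y$, followed by Jensen's inequality, gives

$$\mathbb E_ge^{2y(x+g)}\le e^2\bar p_y(x)^2.\tag{9}$$

**Lemma 9 (Linearization).** *Let $z$ be a centered Gaussian vector with covariance $\Gamma\preceq5I$. Let $\beta$ be Gaussian with $|\mathbb E\beta|\le1$ and variance at most one; it may depend on $z$. Independently of these and of each other, take an $n\times s$ standard Gaussian matrix $G$ and $y\sim\bar P$. Then*

$$L=\frac1{s\,\bar p_y(0)}\sum_{l=1}^se^{y(\lambda\beta z+Ge_l)}\quad\text{satisfies}\quad\mathbb E\big(L-1-\lambda\beta\langle\bar S,z\rangle\big)^2\lesssim\lambda^4+\frac1s.$$

*Proof.* Put $L_t=\bar p_y(tz)/\bar p_y(0)$. Let $\mathbb P_0$ be the law of $(z,y)$ and let $\mathbb P_t=L_t\mathbb P_0$. Under $\mathbb P_t$, we can write $y=\theta_{-tz}y_0$, with $y_0=\theta_{-g}\ell$ independent of $z$. Then

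$$L_t'/L_t=\langle\bar S(y_0),z\rangle,\qquad L_t''/L_t=z^\top Jz,\qquad J=\frac{\nabla^2\bar p_{y_0}(0)}{\bar p_{y_0}(0)}.$$

**Moments of $L_t$.** Given $y_0$, the first ratio is a centered Gaussian of variance at most 5. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Among events of a given probability, a half-line maximizes the integral of a Gaussian variable. Since $\varphi\circ\Phi^{-1}$ is concave, every event $E$ satisfies

$$\Big|\frac d{dt}\mathbb P_t(E)\Big|\le\sqrt5\,\varphi\big(\Phi^{-1}(\mathbb P_t(E))\big).$$

Hence $\mathbb P_t(E)\le\Phi(\Phi^{-1}(\mathbb P_0(E))+\sqrt5|t|)$. It follows that

$$\mathbb E_0(L_t-v)_+=\sup_E\{\mathbb P_t(E)-v\mathbb P_0(E)\}$$

is at most the same quantity for $N(\sqrt5|t|,1)$ against $N(0,1)$. Integrating against $42v^5\,dv$ gives $\mathbb E_0L_t^7\le e^{105t^2}$.

**The second derivative.** Gaussian integration by parts gives

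$$J=\frac{\mathbb E_g[e^{y_0(g)}\nabla y_0(g)g^\top]}{\bar p_{y_0}(0)}=\mathbb E[Sg^\top\mid y_0].$$

Bessel's inequality and (9) imply $\|J\|_F\le e$. Also $\operatorname{tr}(\Gamma J)=\mathbb E[\langle g,\Gamma S\rangle\mid y_0]$ has bounded eighth moment, because $g$ and $S$ are independent. Moment bounds for Gaussian quadratic forms now give $\mathbb E_t(z^\top Jz)^8\lesssim1$. By Cauchy–Schwarz,

$$\mathbb E_0(L_t'')^4=\mathbb E_t[L_t^3(z^\top Jz)^4]\lesssim(\mathbb E_0L_t^7)^{1/2}\le e^{53t^2}.$$

Taylor's formula and the Minkowski and Hölder inequalities yield

$$\|L_{\lambda\beta}-1-\lambda\beta L_0'\|_{L^2}\le\lambda^2\int_{\mathbb R}\big\|\beta\mathbf 1_{|\beta|\ge|t|}\big\|_{L^4}\|L_{\lambda t}''\|_{L^4}\,dt\lesssim\lambda^2.$$

The integral is bounded because $\beta$ has Gaussian tails and $\lambda$ is small. Here $L_0'=\langle\bar S,z\rangle$. In particular, $\mathbb EL_{\lambda\beta}^2\lesssim1$.

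**Sampling error.** Given $(\beta,z,y)$, the variable $L$ is an average of $s$ independent terms with mean $L_{\lambda\beta}$. By (9), its conditional variance is at most $e^2L_{\lambda\beta}^2/s$. □

### C.2 All reports

Fix stationary channels $P_2,\dots,P_{n'}$ with scores $S_j$. Put $H_j(i)=\mathbb ES_j(i)^2$, so that $\sum_iH_j(i)\le1$. Fix distinct indices $i_2,\dots,i_{n'}$, and let $\mathcal J$ be the set of all other indices in $[n]$.

Fix also a vector $S$ with $\|S\|\le1$ and numbers $\rho,\rho'>0$. Set $\Sigma=(I+SS^\top)^{-1}$, $\bar a=\rho\Sigma S$, and $\kappa=\rho/\rho'$. Independently draw

$$a\sim N(\bar a,\Sigma),\qquad f\sim N(\rho'\Sigma S,\Sigma),\qquad\xi_j',\zeta_j'\sim N(0,1),$$

together with $G$ and $\iota_j$ as in (4). For $2\le j\le n'$, define

$$z=a-\kappa f,\qquad\beta_j=\frac{a(i_j)+\xi_j'}{\sqrt2},\qquad o_j=\zeta_j'+\lambda\kappa\beta_j.$$

Let $\tilde y_j$ be the report of $P_j$ on $\lambda\beta_jz+Ge_{\iota_j}$. The observed data are $\mathcal D=(f,G,(o_j,\tilde y_j)_{j\ge2})$.

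**Lemma 10 (Information bound).** *If $\kappa\le2$, then*

$$\mathsf I(a_{\mathcal J};\mathcal D)\lesssim n\lambda^4+\frac ns+1+\rho^2+\sum_{j\ge2}H_j(i_j).$$

*Proof.* The vector $z$ is centered with covariance at most $5I$, and $\|\bar a\|\le\rho$. The data $(f,G,(o_j)_j)$ depend on $a$ only through $a_{\mathcal J^c}$. Their information about $a_{\mathcal J}$ is therefore at most

$$\mathsf I(a_{\mathcal J};a_{\mathcal J^c})=\frac12\log\frac{(1+\|S_{\mathcal J}\|^2)(1+\|S_{\mathcal J^c}\|^2)}{1+\|S\|^2}\le1.$$

Let $\mathcal F_j$ consist of $f$, $G$, all coordinates of $a$ except $a(i_j)$, and $(\xi_l',\zeta_l',\iota_l)_{l\ne j}$. Let $\mathcal G_j$ consist of $\mathcal F_j$, $o_j$, and $(\tilde y_l)_{l<j}$. The chain rule gives

$$\mathsf I(a_{\mathcal J};\mathcal D)\le1+\sum_{j\ge2}\mathsf I(\mathcal G_j;\tilde y_j).\tag{10}$$

**Indices with $|\bar a(i_j)|>1$.** The report depends on $\mathcal G_j$ only through $(\beta_j,z,Ge_{\iota_j})$, a Gaussian vector with covariance of bounded operator norm. Apply the Gaussian logarithmic Sobolev inequality to the likelihood of each report and integrate over reports. This bounds the mutual information by a constant times the expected squared gradient of the log-likelihood. That gradient is $(\lambda\langle S_j,z\rangle,\lambda\beta_jS_j,S_j)$, so the bound is $O(\bar a(i_j)^2)$. These indices contribute $O(\rho^2)$ in total.

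**The remaining indices.** In the notation of Lemma 9, the conditional density of $\tilde y_j$ given $\mathcal G_j$, relative to $\bar P_j$, is $\mathbb E[L\mid\mathcal G_j,y]$. Here $y\sim\bar P_j$ is independent of all other variables. Bounding relative entropy by chi-squared divergence gives

$$\mathsf I(\mathcal G_j;\tilde y_j)\le\mathbb E\big(\mathbb E[L\mid\mathcal G_j,y]-1\big)^2.$$

Let $z^\circ$ be $z$ with coordinate $i_j$ set to zero. Put $\hat\beta_j=\mathbb E[\beta_j\mid\mathcal G_j]$ and $W_j=\mathbb E_y\langle\bar S_j,z^\circ\rangle^2$. Both $z^\circ$ and $W_j$ are determined by $\mathcal F_j$, and $\mathbb EW_j^2\lesssim1$. The linear term in Lemma 9 has conditional expectation

$$\lambda\hat\beta_j\langle\bar S_j,z^\circ\rangle+\lambda\bar S_j(i_j)\,\mathbb E[\beta_jz(i_j)\mid\mathcal G_j].$$

Since $\mathbb E\bar S_j(i)^2\le H_j(i)$, we obtain

$$\mathsf I(\mathcal G_j;\tilde y_j)\lesssim\lambda^4+1/s+\lambda^2\mathbb E[\hat\beta_j^2W_j]+H_j(i_j).\tag{11}$$

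**The posterior mean.** Given $\mathcal F_j$, the variables $a(i_j)$ and $\xi_j'$ are independent Gaussians with variances at most one. Their means are

$$m_j=\bar a(i_j)-\frac{S(i_j)}{1+S(i_j)^2}\sum_{i\ne i_j}S(i)\big(a(i)-\bar a(i)\big)$$

and zero. In particular, $(\mathbb Em_j^4)^{1/2}\lesssim\bar a(i_j)^2+S(i_j)^2$.

By integration by parts, the change in each mean after observing $o_j$ and $(\tilde y_l)_{l<j}$ equals its prior variance times the posterior expectation of the corresponding log-likelihood derivative. The derivatives with respect to $a(i_j)$ and $\xi_j'$ are

$$\frac{\lambda\kappa\zeta_j'}{\sqrt2}+\lambda\sum_{l<j}\beta_lS_l(i_j)\qquad\text{and}\qquad\frac{\lambda\kappa\zeta_j'}{\sqrt2}.$$

Given $\mathcal F_j$, the $\beta_l$ in this sum are fixed, while $\zeta_j'$ and the $S_l$ are independent and centered. Jensen's inequality gives

$$\mathbb E[\hat\beta_j^2\mid\mathcal F_j]\lesssim m_j^2+\lambda^2+\lambda^2\sum_{l<j}\beta_l^2H_l(i_j).$$

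Multiply by $W_j$, take expectations, and apply Cauchy–Schwarz. Since the indices are distinct, $\sum_jH_l(i_j)\le1$. Hence

$$\sum_j\mathbb E[\hat\beta_j^2W_j]\lesssim\rho^2+1+n\lambda^2+\lambda^2\sum_l\big(1+\bar a(i_l)^2\big)\lesssim\rho^2+1+n\lambda^2.$$

Substitution in (11) and (10) proves the lemma. □

## D PROOF OF THE LOWER BOUND

Draw the labels $i_1,i_1',\dots,i_{n'},i_{n'}'$ uniformly without replacement from $[n]$, and draw inputs according to (4). The server sees the unordered pairs and the reports.

**Proposition 11 (Hidden partners).** *Let $2\le s\le n$, and let $\lambda>0$ be smaller than a suitable absolute constant. For all stationary channels, every server, and every $j$,*

$$\Big|\Pr[\hat\imath_j=i_j]-\frac12\Big|\lesssim\sqrt s\,\lambda^3+\lambda+\frac{\lambda s}{\sqrt n}.$$

*Proof.* Renumber so that $j=1$. Write $i=i_1$ and $S=S_1$, and realize reports as in Lemma 7. Let $\phi\in[0,1]$ be the probability of a correct choice given the reports and all labels.

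**Interpolation.** For $\vartheta\in[\pi/4,\pi/2]$, replace $b_1$ by

$$b=\cos\vartheta\,A^\top e_i+\sin\vartheta\,\xi_1.$$

At $\pi/4$ this is the original model. At $\pi/2$ no input depends on which member of the first pair is $i_1$, so $\mathbb E\phi=1/2$. By (5),

$$\frac d{d\vartheta}\mathbb E\phi=\lambda\,\mathbb E[\phi\langle S,A\dot b\rangle],\qquad\dot b=\frac{\cos\vartheta\,b-A^\top e_i}{\sin\vartheta}.\tag{12}$$

The vectors $b$ and $\dot b$ are independent standard Gaussians. It suffices to show, uniformly in $\vartheta$, that

$$|\mathbb E[\phi\langle S,A\dot b\rangle]|\lesssim\sqrt s\,\lambda^2+1+s/\sqrt n.\tag{13}$$

Condition on the first individual's noise $\ell_1$, which fixes $S$, and on all labels. Write $\mathbb E_i$ for the resulting expectation. We will average over $i$, which, given $i_2,\dots,i_{n'}$, is uniform on their complement $\mathcal J$. Note that $|\mathcal J|>n/2$. The primed labels affect only $\phi$, and our bounds are uniform in them.

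Let $\hat b=b/\|b\|$. All rows of $A$ except row $i$ are independent of $b$. The component of $\dot b$ along $\hat b$ therefore contributes at most

$$\big(\mathbb E_i\langle S,A\hat b\rangle^2\big)^{1/2}\le1+\sqrt s\,|S(i)|.$$

Its average over $i\in\mathcal J$ is $O(1)$.

Let the columns of $V$ be an orthonormal basis of $b^\perp$, chosen as a function of $b$, and put $A'=AV$. The other component of $\dot b$ contributes $-\mathbb E_i[\phi\,S^\top A'A'^\top e_i]/\sin\vartheta$. Given $b$ and $A\hat b$, the $s-1$ columns of $A'$ are independent with law $N(0,D_i)$, where $D_i=I-\cos^2\vartheta\,e_ie_i^\top$.

**Selecting one direction.** Introduce independent standard Gaussian vectors $\eta\in\mathbb R^{s-1}$ and $\eta'\in\mathbb R^s$. Define

$$v=A'^\top S+\eta,\qquad\rho=\|v\|,\qquad w=Vv/\rho,\qquad a=Aw,$$

$$v'=F^\top S+\eta',\qquad\rho'=\|v'\|,\qquad w'=v'/\rho',\qquad f=Fw'.$$

Since $\eta$ is centered and independent of the original experiment,

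$$\mathbb E_i[\phi\,S^\top A'A'^\top e_i]=\mathbb E_i[\phi\,\rho\,a(i)].\tag{14}$$

Put $\omega_i^2=1+S^\top D_iS$ and $\Sigma_i=(D_i^{-1}+SS^\top)^{-1}$. Gaussian conditioning gives $\rho\sim\omega_i\chi_{s-1}$ and $a\mid\rho\sim N(\rho\Sigma_iS,\Sigma_i)$. Given $\rho$, the vector $a$ is independent of $(b,w,A(I-ww^\top))$. Likewise, given $\rho'$, the vector $f$ has law $N(\rho'\Sigma S,\Sigma)$ and is independent of $(w',F(I-w'w'^\top))$.

For $j\ge2$, let $\xi_j'=\langle\xi_j,w\rangle$ and $\zeta_j'=\langle\zeta_j,w'\rangle$. Define $\kappa,z,\beta_j,o_j$ as in Appendix C.2. Then

$$x_j=\lambda A(I-ww^\top)b_j+F(I-w'w'^\top)\zeta_j+o_jf+\big(\lambda\beta_jz+Ge_{\iota_j}\big).\tag{15}$$

Let $\tilde y_j$ be the report on the last bracket, using the same noise $\ell_j$. This defines $\mathcal D$.

Let $\mathcal E$ consist of $b,w,w',\zeta_1,\iota_1$, the matrices $A(I-ww^\top)$ and $F(I-w'w'^\top)$, and the vectors $(I-ww^\top)\xi_j$ and $(I-w'w'^\top)\zeta_j$ for $j\ge2$. Given $(\rho,\rho')$, the collection $\mathcal E$ is independent of $(a,\mathcal D)$.

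The first three terms of (15) are determined by $(\mathcal D,\mathcal E)$. So is $x_1$, because $b\perp w$. By stationarity, all reports are functions of $(\mathcal D,\mathcal E)$. Averaging over $\mathcal E$, we may therefore replace $\phi$ on the right of (14) by a $[0,1]$-valued function of $(\mathcal D,\rho,\rho')$.

**A common reference law.** Let $\mathbb E_0$ refer to the law of $(\rho,\rho',a,\mathcal D)$ obtained by replacing $D_i$ with $I$. This law does not depend on $i$. Given $(\rho,\rho')$, it is exactly the experiment of Appendix C.2.

Under $\mathbb E_i$, the joint density of $(\rho,a)$ is a constant depending only on $s$ times

$$(\rho/\omega_i)^{s-2}\,\gamma_{D_i}(a)\,\varphi(\rho-\langle S,a\rangle),$$

where $\gamma_D$ is the density of $N(0,D)$. All other variables have the same conditional law in both experiments. With $\omega_0^2=1+\|S\|^2$, the likelihood ratio is thus

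$$\frac{(\omega_0/\omega_i)^{s-2}}{\sin\vartheta}\exp\Big(-\frac{\cot^2\vartheta}{2}a(i)^2\Big).$$

If $S(i)^2\le1/s$, the prefactor is $O(1)$, since $\omega_0^2/\omega_i^2\le1+S(i)^2$. Let $\psi(t)=t\exp(-t^2\cot^2\vartheta/2)$, which is odd and 1-Lipschitz. For these indices,

$$|\mathbb E_i[\phi\rho a(i)]|\lesssim\mathbb E_0\Big[\rho\,\big|\mathbb E_0[\psi(a(i))\mid\mathcal D,\rho,\rho']\big|\Big].\tag{16}$$

If $S(i)^2>1/s$, use $\Sigma_iS=D_iS/\omega_i^2$ and $\Sigma_i\preceq I$ to get

$$\mathbb E_i[\rho|a(i)|]\lesssim s|S(i)|+\sqrt s\lesssim s|S(i)|.$$

These indices contribute $O(s/\sqrt n)$ to the average over $\mathcal J$.

**Averaging over the partner.** Work under $\mathbb E_0$ with $(\rho,\rho')$ fixed. Since $\psi$ is odd and 1-Lipschitz, $|\mathbb E_0\psi(a(i))|\le|\bar a(i)|$. For fixed signs $\epsilon_i$, Gaussian concentration shows that

$$\sum_{i\in\mathcal J}\epsilon_i\big(\psi(a(i))-\mathbb E_0\psi(a(i))\big)$$

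is sub-Gaussian with variance proxy $|\mathcal J|$. If the signs are chosen from $\mathcal D$, the variational formula for relative entropy bounds its expectation by $\sqrt{2|\mathcal J|\,\mathsf I(a_{\mathcal J};\mathcal D)}$. Choosing the signs of the conditional expectations gives

$$\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\mathbb E_0\big|\mathbb E_0[\psi(a(i))\mid\mathcal D]\big|\le\frac{\rho+\sqrt{2\,\mathsf I(a_{\mathcal J};\mathcal D)}}{\sqrt{|\mathcal J|}}.\tag{17}$$

For $\kappa\le2$, apply Lemma 10 and average over $i_2,\dots,i_{n'}$. Each label is uniform, so $\sum_jH_j(i_j)$ has mean at most one. The average of (17) is therefore

$$O\big(\lambda^2+s^{-1/2}+(1+\rho)/\sqrt n\big).$$

Multiply by $\rho$ and integrate. Since $\mathbb E_0\rho^2\le2s$, this contributes $O(\sqrt s\lambda^2+1+s/\sqrt n)$ to the average of (16).

Finally, $\rho/\omega_0$ and $\rho'/\omega_0$ are independent with laws $\chi_{s-1}$ and $\chi_s$. The event $\kappa>2$ has probability exponentially small in $s$. On it, the left side of (17) is at most $1+\rho$, so its contribution is $O(1)$. This proves (13). Integrating (12) completes the proof. □

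*Proof of Theorem 4.* Suppose that, for arbitrarily large $\Lambda$, some mechanism has expected excess at most $B$ whenever $\dim R\le k$. It suffices to show $B\gtrsim n\min\{k^{5/6},\sqrt n\}$. Put

$$s=\big\lfloor\min\{(k-1)/3,\ n^{3/5}\}\big\rfloor.$$

**Large $s$.** Take $\lambda=c_0s^{-1/6}$ for a small absolute constant $c_0$. The inputs (4) span at most $3s\le k-1$ dimensions. Proposition 8 therefore supplies stationary channels and a server with expected pair regret at most $B$.

The three terms in Proposition 11 are at most $c_0^3$, $c_0$, and $c_0$. For small enough $c_0$, the server chooses $i_j'$ with probability at least $1/4$.

The gap $\Delta_j=x_j(i_j)-x_j(i_j')$ has mean $\lambda s/\sqrt2$ and variance $O(s)$. The expected regret in pair $j$ is thus at least

$$\mathbb E\big[\mathbf 1_{\hat\imath_j=i_j'}\Delta_j\big]\ge\frac{\lambda s}{4\sqrt2}-O(\sqrt s).$$

This is $\Omega(s^{5/6})$ once $s$ exceeds an absolute constant. Summing over pairs gives the required bound.

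**Bounded $s$.** Here $\min\{k^{5/6},\sqrt n\}=O(1)$, so we need only $B\gtrsim n$. Fix the pairs. Let $v=\sum_l\pm(e_{i_l}-e_{i_l'})$ and $x_j=\pm v/4$, with all signs independent and uniform. These inputs span one dimension, so Proposition 8 applies because $k\ge2$.

Reveal $v$ to the server. By (5), the total variation distance between the two possible laws of report $j$, averaged over $v$, is at most $\frac12\mathbb E|\langle S_j,v\rangle|\le1/\sqrt2$. The other reports are independent of the sign of $x_j$. The server therefore errs in pair $j$ with probability at least $1/8$, and each error costs $1/2$. Hence $B\ge n'/16$. □

## E RELATED WORK

### E.1 Private matching

The model, the reconstruction of costs from squared distances, and the two-population example come from Anonymous (2027). That example has no logarithmic loss, so Theorem 3 does not improve it in that special case. Hu et al. (2026) use packing to determine the rate with a trusted server. Their central mechanism has excess $O(n\log n/\varepsilon)$, so an argument that applies to all central mechanisms cannot give Theorem 4. Sealfon (2016) and Imola et al. (2026) prove matching lower bounds for private edge weights. To our knowledge, earlier work does not determine a rate in terms of the private points' dimension.

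### E.2 Low-rank structure and sketches

Singhal & Steinke (2021) learn an unknown subspace under central privacy. Upadhyay (2016) uses sketches for noninteractive locally private principal component analysis. Chen et al. (2022) and Tang et al. (2026) use low-rank structure in nonprivate matching problems, with specified observation models. In our lower bound, the mechanism chooses the observation model.

The estimator (3) combines sketch-based low-rank reconstruction (Clarkson & Woodruff, 2009) with the classical use of repeated measurements as instruments (Fuller, 1987). The hubs are due to Thorup & Zwick (2005), anchor selection to McSherry & Talwar (2007), and the selection rule in step 3 to Lepski (1991).

### E.3 Lower-bound methods

Appendix B uses the representation of experiments by likelihood ratios and the averaging idea of the Hunt–Stein theorem (see Le Cam, 1986). That a generic direction has the same ergodic averages as the full translation group goes back to Pugh & Shub (1971).

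Barnes et al. (2020) use Fisher information bounds for local privacy. Bounding mutual information by a logarithmic Sobolev inequality appears in Aras et al. (2019). The comparison with a Gaussian shift in Lemma 9 uses the trade-off viewpoint of Dong et al. (2022), and (17) uses the information inequality of Xu & Raginsky (2017). The contributions here are the hard distribution (4), its reduction to one direction, and the $n\lambda^4$ information bound that together yield the exponent $5/6$.
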